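\documentclass{llncs}

\usepackage[algo2e,boxruled,noline,noend,linesnumbered]{algorithm2e}
\usepackage{amssymb,amsmath}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\wSP}{\mathit{wSP}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\sz}{\mathrm{size}}
\newcommand{\lb}{\mathrm{label}}
\newcommand{\ld}{\mathrm{load}}

\begin{document}

\title{Faster Amortized Algorithms for Incremental UTVPI Satisfiability and Implication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that $m\ge n$ unit two-variable-per-inequality (UTVPI) constraints on $n$ integer variables arrive one at a time. After each arrival we must decide satisfiability and report which of $p$ constraints, given in advance, have become implied. Schutt and Stuckey do this in $\cO(m+n\log n+p)$ time per arrival. We give a Las Vegas algorithm with expected total time $\tO(m^2+m\sqrt{np}+p)$ and space $\cO(nm+p)$, where $\tO$ hides factors polylogarithmic in $m$, $p$ and the largest constant. For $p=\Theta(n^2)$ the amortized time per arrival falls from $\cO(m+n^2)$ to $\tO(m+n^{3/2})$. For polynomially bounded constants we also give a deterministic algorithm that uses $(p+1)m^{o(1)}$ amortized arithmetic operations per arrival.
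\end{abstract}

\section{Introduction}

An inequality $ax+by\le d$ over integer variables $x,y$, with $a,b\in\{-1,0,1\}$ and $d\in\mathbb{Z}$, is called a UTVPI constraint. Constraint solvers~\cite{JMSY}, program analysers~\cite{Mine} and theorem provers~\cite{LM} build systems of such constraints step by step. After each step they need to know whether the system has a solution, and which constraints of a fixed set $P$ follow from it. We write $n$ for the number of variables, $m\ge n$ for the number of added constraints, and $p=|P|$.

The first incremental algorithms, by Jaffar et al.~\cite{JMSY} and Harvey and Stuckey~\cite{HS}, store the closure of the system and spend $\cO(n^2+p)$ time on each addition. The later closure algorithms of Chawdhary et al.~\cite{CRK} are also quadratic. Schutt and Stuckey~\cite{SS} combined the constraint graph of Lahiri and Musuvathi~\cite{LM} with the method of Cotton and Maler~\cite{CM} for difference constraints, and obtained $\cO(m+n\log n+p)$ time per addition in $\cO(n+m+p)$ space. To our knowledge this is still the best bound for sparse systems, and it is the one used for difference constraints in recent work~\cite{KDSS}. Their algorithm examines every constraint of $P$ that is not yet implied after every addition, which can cost $\Theta(mp)$ in total.

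Dynamic graph algorithms solve some neighbouring problems. Chen et al.~\cite{CKLMP} detect, in $m^{1+o(1)}$ total time, the first edge insertion that creates a negative cycle or brings one fixed distance down to a threshold, provided the weights are polynomially bounded integers. This decides satisfiability over $\mathbb{Q}$, but not over $\mathbb{Z}$. Liu~\cite{Liu} maintains all distances from one source in almost-linear time, but only approximately and for positive weights. Karczmarz~\cite{Kar} maintains exact distances between $m$ fixed pairs, even under deletions, in $\tO(mn^{2/3})$ time per update.

Our main result (Theorem~\ref{thm:main}) is that the pass over $P$ can be avoided. We give a randomized algorithm that is always correct and takes expected total time
\[
\tO\bigl(m^2+m\sqrt{np}+p\bigr),
\]
where $\tO$ hides factors polylogarithmic in $m$, $p$ and the largest constant. For $p\le nm^2$ this is $\tO(m+\sqrt{np})$ amortized time per addition. For example, when $m\ge n^{3/2}$, watching a constraint on every pair of variables costs no more per addition, up to logarithmic factors, than one run of Dijkstra's algorithm.

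We begin with the easier case of small $p$. For polynomially bounded constants, Section~\ref{sec:sat} uses the data structure of~\cite{CKLMP} to decide integer satisfiability with $m^{o(1)}$ amortized operations per addition, and implication with $(p+1)m^{o(1)}$. Section~\ref{sec:imp}, which is independent of it, proves the main result. When $p$ and the constants are polynomial in $m$, the two algorithms together improve the total time of~\cite{SS} by a polynomial factor whenever $p\le m^{1-\epsilon}$ or $p\ge m^{1+\epsilon}$ for a fixed $\epsilon>0$. In exchange, our bounds are amortized and need more space. Section~\ref{sec:clique} shows that a polynomial improvement of the term $m\sqrt{np}$ would beat exhaustive search for negative-weight cliques.

\section{Preliminaries}

An edge from $u$ to $v$ of weight $w$ is written $(u,v,w)$, and parallel edges are allowed. In a graph with no negative cycle, $\wSP(u,v)$ is the least weight of a path from $u$ to $v$. It is $0$ if $u=v$ and $+\infty$ if there is no path. A function $\pi$ on the vertices is a \emph{valid potential} if every edge $(u,v,w)$ has nonnegative \emph{reduced weight} $\pi(u)+w-\pi(v)$. Given a valid potential, Dijkstra's algorithm finds all distances to or from one vertex.

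\subsection{UTVPI constraints}

We may assume that a constraint involves one variable or two distinct variables. Constraints without variables are decided at once, and $ax+ax\le d$ means $ax\le\lfloor d/2\rfloor$. Satisfiability and implication ($\models$) always refer to integer solutions.

The \emph{constraint graph} $G_\phi$ of a set $\phi$ of constraints~\cite{LM} has as vertex set $V$ the $N=2n$ literals $x$ and $-x$. Each $c\in\phi$ contributes a set $E(c)$ of edges. For $a,b\in\{-1,1\}$,
\begin{align*}
E(ax+by\le d)&=\{(-by,ax,d),\ (-ax,by,d)\},\\
E(ax\le d)&=\{(-ax,ax,2d)\}.
\end{align*}
So an edge $(u,v,d)$ expresses $v-u\le d$.

\subsection{The incremental problem}

The variables and the set $P$ are given first, and $\phi$ is initially empty. Then at most $m$ constraints are added to $\phi$, where $m\ge n\ge2$. After each addition, and before seeing the next, the algorithm must either answer UNSAT and stop, or list the members of $P$ that have just become implied. All constants in $\phi$ and $P$ have absolute value at most $W\ge1$. Arithmetic on $\cO(\log(m+p+W))$-bit words takes constant time.

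\section{Schutt and Stuckey's approach}

If $G_\phi$ has no negative cycle, put $\rho(v)=\lfloor\wSP(v,-v)/2\rfloor$, which may be $+\infty$. The following theorem turns both of our questions into questions about distances.

\begin{theorem}[\cite{SS}; see also \cite{LM,BHZ}]\label{thm:char}
(a) The set $\phi$ is satisfiable iff $G_\phi$ has no negative cycle and $\rho(v)+\rho(-v)\ge0$ for all $v\in V$.

(b) Let $\phi$ be satisfiable and $(x,y,d)\in E(c)$. Then $\phi\models c$ iff
\[
\wSP(x,y)\le d\qquad\text{or}\qquad\rho(x)+\rho(-y)\le d .
\]
\end{theorem}

By the symmetry of $G_\phi$, the choice of the edge in $E(c)$ does not matter. We represent each $c\in P$ by one such \emph{triple} $(x,y,d)$, in which $x\ne y$, and call $d$ its \emph{threshold}. The two alternatives in (b) are the \emph{path condition} and the \emph{bound condition}.

\begin{theorem}[\cite{SS}]\label{thm:scst}
Given a satisfiable $\phi$, a valid potential of $G_\phi$ and the function $\rho$, one can decide in $\cO(m+n\log n)$ time and $\cO(n+m)$ space whether $\phi\cup\{c\}$ is satisfiable and, if it is, update the potential and $\rho$.
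\end{theorem}

For implication, \cite{SS} follows~\cite{CM}. After an edge $(u,v,w)$ is inserted, two runs of Dijkstra's algorithm give all distances to $u$ and from $v$. Then
\begin{equation}\label{eq:via}
D(x,y)=\wSP(x,u)+w+\wSP(v,y)
\end{equation}
can be evaluated in constant time. We have $D(x,y)\ge\wSP(x,y)$, with equality if the insertion decreased $\wSP(x,y)$. Testing one triple is therefore cheap. Our task in Section~\ref{sec:imp} will be to choose few triples to test.

\section{Incremental UTVPI Satisfaction}\label{sec:sat}

In this section $W=m^{\cO(1)}$, and time counts arithmetic operations. Suppose that $G_\phi$ has no negative cycle, so that $\wSP(v,-v)+\wSP(-v,v)\ge0$ for all $v$. By Theorem~\ref{thm:char}(a), $\phi$ is unsatisfiable iff, for some $v$,
\begin{equation}\label{eq:odd}
\wSP(v,-v)+\wSP(-v,v)=0\quad\text{and}\quad\wSP(v,-v)\text{ is odd}.
\end{equation}
This is the criterion of~\cite{LM}. To apply it we must know which edges lie on cycles of weight zero.

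We find them with the minimum-ratio cycle structure of Chen et al. A \emph{circulation} is a real vector on the edges, of arbitrary signs, that conserves flow at every vertex. Given lengths $\ell_e>0$, write $\|\Delta\|=\sum_e\ell_e|\Delta_e|$. We need the following consequence of \cite[Definition~3.7 and Theorem~3.8]{CKLMP}; see also \cite[Theorem~4]{Liu}.

\begin{theorem}[\cite{CKLMP}]\label{thm:solver}
For graphs with at most $M$ vertices and edges there are a number $1\le\kappa\le M^{o(1)}$ and a deterministic data structure with parameters $q,\Gamma,\varepsilon\in(0,1]$. It stores lengths $\ell_e$, gradients $g_e$ and a circulation $f$, and supports three operations.
\begin{enumerate}
\item Insert an edge with given $\ell_e$ and $g_e$, and with $f_e=0$.
\item \textsc{ApplyCycle}. This either certifies that $g^\top\Delta>-\kappa q\|\Delta\|$ for every circulation $\Delta\ne0$, or adds to $f$ a circulation $\Delta$ with
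\[
g^\top\Delta\le-q\max\{\|\Delta\|,\Gamma\}\quad\text{and}\quad\|\Delta\|\le\Gamma/q
\]
and returns some edges with their flows. The flow of any other edge $e$ is within $\varepsilon/\ell_e$ of its value when $e$ was last inserted or returned.
\item Change the length and gradient of an edge just returned.
\end{enumerate}
The first $t$ calls of \textsc{ApplyCycle} return at most $t\Gamma/(\varepsilon q)$ edges. On polynomially bounded data, initialization takes $M^{1+o(1)}$ time, and each operation and each returned edge take $M^{o(1)}$ amortized time.
\end{theorem}

The next proof uses the incremental interior point framework of~\cite{BLS,CKLMP}. Chen et al.\ recognize the edges on cycles by their large flow, and Liu~\cite{Liu} reads information about reduced weights from flows. We choose the objective so that large flow identifies exactly the edges on cycles of weight zero.

\begin{lemma}\label{lem:zero}
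Let at most $M$ edges with integer weights $|w_e|\le C$ be inserted into an empty graph on $N$ vertices, where $2\le N\le M$ and $1\le C\le M^{\cO(1)}$. In $M^{1+o(1)}$ total time one can deterministically detect the first insertion that creates a negative cycle and, until then, list each edge as soon as it lies on a cycle of weight zero.
\end{lemma}

\begin{proof}
The thresholded minimum-cost flow algorithm~\cite[Theorem~1.4]{CKLMP} finds, in $M^{1+o(1)}$ total time, the first insertion after which there is a flow with given demands and at most a given cost. With zero demands, unit capacities and cost bound $-1$, it detects the first negative cycle. We run it first on every edge, so below there are no negative cycles.

Put $B=2MNC$, $\eta=B^{-3}$ and $R=M+1+M\ln(2B/\eta)$. Since $B\ge8$,
\begin{equation}\label{eq:eta}
2NR\le B(3+4\ln B)\le 1/\eta .
\end{equation}
For a circulation $f$ with all $\xi_e:=1+f_e$ positive, define
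\[
\Phi(f)=\sum_e\Bigl(\frac{(w_e+\eta)f_e}{B}+\frac1{\xi_e}-\ln\xi_e\Bigr).
\]
Its partial derivatives are $(w_e+\eta)/B-\ell(\xi_e)$, where $\ell(\xi)=\xi^{-1}+\xi^{-2}$.

Use Theorem~\ref{thm:solver} with $q=1/(2\kappa)$, $\varepsilon=q/100$ and $\Gamma=\varepsilon q$. Let $\bar\xi_e$ be the value of $\xi_e$ when $e$ was last inserted or returned. We keep $\ell_e=\ell(\bar\xi_e)$ and $g_e=(w_e+\eta)/B-\ell_e$. After each insertion we call \textsc{ApplyCycle} until it gives a certificate. We list $e$ when $\bar\xi_e$ first exceeds $BR$.

\emph{Descent.} Everywhere on the segment from $f$ to $f+\Delta$ we have $|\xi_e-\bar\xi_e|\le2\varepsilon/\ell_e\le(q/50)\bar\xi_e$. Hence $\xi_e>0$ and $|\ell(\xi_e)-\ell_e|\le q\ell_e/2$ there. The change in $\Phi$ is therefore at most
\[
g^\top\Delta+\tfrac q2\|\Delta\|\le\tfrac12g^\top\Delta\le-q\Gamma/2 .
\]
An insertion raises $\Phi$ by $1$, so $\Phi\le M$ at all times.

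\emph{Bounds on the flow.} Let $\pi$ be a valid potential with values in $[-NC,0]$. One such potential maps $v$ to the least weight of a possibly empty path ending in $v$. The reduced weights $w^\pi_e$ are nonnegative and satisfy $\sum_e(w^\pi_e+\eta)\le B$. Since $f$ is a circulation, $\sum_ew_ef_e=\sum_ew^\pi_ef_e$. Using $\ln\xi\le\eta\xi/(2B)+\ln(2B/\eta)$ we obtain
\begin{equation}\label{eq:flow}
\sum_e\Bigl(\frac{w^\pi_e\xi_e}{B}+\frac{\eta\xi_e}{2B}+\frac1{\xi_e}\Bigr)\le\Phi+1+M\ln\frac{2B}{\eta}\le R .
\end{equation}
All terms on the left are nonnegative. So $1/R\le\xi_e\le2BR/\eta$, and the data are polynomially bounded. Also $\Phi\ge-R$, so at most $2(M+R)/(q\Gamma)=M^{1+o(1)}$ calls change $f$. This proves the time bound.

\emph{Correctness.} Suppose that $e$ is on no cycle of weight zero. Lowering $w_e$ by $1$ then creates no negative cycle. The potential described above, computed with this lowered weight, has values in $[-NC,0]$, is valid for the true weights, and has $w^\pi_e\ge1$. By~\eqref{eq:flow}, $\xi_e\le BR$. The same holds at all earlier times, so $e$ has not been listed.

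Now suppose that $e$ lies on a simple cycle $Z$ of weight zero. Applying the certificate to the unit flow around $Z$ gives $\eta|Z|/B>\frac12\sum_{e'\in Z}\ell_{e'}\ge1/(2\bar\xi_e)$. By~\eqref{eq:eta}, $\bar\xi_e>B/(2\eta N)\ge BR$, so $e$ has been listed.
\qed
\end{proof}

\begin{theorem}\label{thm:small}
If $W=m^{\cO(1)}$, the incremental problem can be solved deterministically with $(p+1)m^{1+o(1)}$ arithmetic operations in total.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:zero} to $G_\phi$. If $m$ is unknown, restart whenever a guess for it is doubled. Consider the undirected components of the listed edges. Every listed edge lies on a directed cycle of listed edges, and has reduced weight zero under any valid potential $\pi$. Thus if $u$ and $v$ share a component, then $\wSP(u,v)=\pi(v)-\pi(u)=-\wSP(v,u)$, and this number has the parity of any undirected path of listed edges between them. Conversely, if $\wSP(u,v)+\wSP(v,u)=0$, the closed walk formed by the two shortest paths splits into cycles of weight zero, so $u$ and $v$ share a component.

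Store for each vertex its component and its parity relative to a representative. When two components merge, relabel the smaller one and compare each relabelled $v$ with $-v$. This tests~\eqref{eq:odd} in $\cO(m+n\log n)$ total time and settles the case $p=0$.

Finally, $\phi\models ax+by\le d$ iff $\phi\cup\{-ax-by\le-d-1\}$ is unsatisfiable. Run one further copy of the satisfiability algorithm for each member of $P$.
\qed
\end{proof}

\section{Incremental UTVPI Implication}\label{sec:imp}

We now handle all of $P$ together, for any $W$ and any $p\ge1$. The two conditions of Theorem~\ref{thm:char}(b) are monitored independently, each on its own copy of the triples. A constraint is output when the first of them reports it.

\subsection{The bound condition}

Here the slack-halving technique of threshold monitoring~\cite{CMY} suffices.

\begin{lemma}\label{lem:bounds}
Given $\rho$ after every addition, each triple can be reported as soon as it meets the bound condition, in $\cO(nm+p\log(2p)\log(nW))$ total time and $\cO(n+p)$ space.
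\end{lemma}

\begin{proof}
The values of $\rho$ never increase, and the finite ones have absolute value $\cO(nW)$. While $\rho(x)$ or $\rho(-y)$ is infinite, the triple $(x,y,d)$ waits in a list at a vertex with infinite value. Once both are finite we \emph{inspect} it by computing $\sigma=\rho(x)+\rho(-y)-d$. If $\sigma\le0$ we report it. Otherwise, for each $v\in\{x,-y\}$, we put an alarm with key $\rho(v)-\sigma/2$ into a max-heap kept at $v$. An alarm rings when $\rho(v)$ is at most its key. We then remove the alarms of that triple and inspect it again.

As long as no alarm of a triple rings, its bound condition is false. When one rings, the integer $\sigma$ has fallen to at most half its previous value. So each triple is inspected $\cO(\log(nW))$ times. Looking at the top of every heap costs $\cO(n)$ per addition.
\qed
\end{proof}

\subsection{The watch graph}

For the path condition we insert the edges of $G_\phi$ one per \emph{step}, and group the steps into \emph{phases}. Fix a phase. Let $G_0$ be the graph at its start, $G_\tau$ the graph after its $\tau$-th step, and $\wSP_\tau$ the distance in $G_\tau$. A triple $(x,y,d)$ is \emph{pending} if $\wSP_0(x,y)>d$. For each pair $(x,y)$ with a pending triple, let $d_{xy}$ be its largest pending threshold.

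Think of a pair $(s,t)$ as the two ends of the unfinished middle part of a path from $x$ to $y$. The end $s$ moves forwards and the end $t$ moves backwards. Moving all ends after every insertion would be too slow. We move one end only when an edge arrives at the \emph{other} end. The rule is reminiscent of watched literals in SAT solvers~\cite{Chaff}, and each insertion touches only one row and one column of the table of pairs.

Formally, the \emph{watch graph} has a \emph{source} $o_{xy}$ for each pair with a pending triple, and a sequence of \emph{layers}. We speak of its nodes and arcs, to distinguish them from the vertices and edges of $G_\tau$. There are two kinds of layer.
\begin{itemize}
\item $\Row(s)$ has a new copy of the pair $(s,t)$ for every $t\in V$. For every current edge $(t',t,w)$ it has an arc of weight $w$ from $(s,t)$ to $(s,t')$.
\item $\Col(t)$ has a new copy of the pair $(s,t)$ for every $s\in V$. For every current edge $(s,s',w)$ it has an arc of weight $w$ from $(s,t)$ to $(s',t)$.
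\end{itemize}
The arcs inside a layer never change after its creation. At the start of the phase, called step $0$, we create $\Row(s)$ for every $s\in V$, and join each $o_{xy}$ to the copy of $(x,y)$ by an arc of weight $-d_{xy}$.

If step $\tau\ge1$ inserts $(u,v,w)$, we append $\Row(u)$ and then $\Col(v)$, both built from $G_\tau$. Each new node receives an arc of weight $0$ from the latest earlier copy of the same pair. The two \emph{probes} of step $\tau$ are the copy of $(u,u)$ in this $\Row(u)$ and the copy of $(v,v)$ in this $\Col(v)$.

\begin{example}
Let the edges of a path $x\to a\to b\to y$ arrive in the order $b\to y$, $x\to a$, $a\to b$. The source $o_{xy}$ reaches the pair $(x,y)$. The first insertion creates $\Col(y)$, in which the end $x$ cannot yet move. The second creates $\Row(x)$, in which $(x,y)$ leads to $(x,b)$. The third creates $\Col(b)$, in which $(x,b)$ leads through $(a,b)$ to the probe $(b,b)$.
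\end{example}

\begin{lemma}\label{lem:watch}
(a) If a path of weight at most $0$ leads from $o_{xy}$ to a probe of step $\tau$, then $\wSP_\tau(x,y)\le d_{xy}$.

(b) If $\tau$ is the first step with $\wSP_\tau(x,y)\le d_{xy}$, then such a path exists.
\end{lemma}

\begin{proof}
(a) Along the path, the first coordinate traces a walk of $G_\tau$ forwards from $x$, and the second traces one backwards from $y$. At a probe they meet. The weight of the path is the total weight of the two walks minus $d_{xy}$.

(b) Take a simple shortest path $x=v_0,\dots,v_k=y$ in $G_\tau$, with edge $e_i$ from $v_{i-1}$ to $v_i$. We have $\tau\ge1$, and the path contains the edge $e^*$ inserted in step $\tau$. Call $(i,j,\sigma)$ a \emph{position} if $0\le i<j\le k$, $0\le\sigma<\tau$, and the following hold.
\begin{enumerate}
\item The edges $e_1,\dots,e_i$ and $e_{j+1},\dots,e_k$ belong to $G_\sigma$.
\item Some copy of $(v_i,v_j)$ created in step $\sigma$ or earlier is reached from $o_{xy}$ by a path whose weight is the total weight of these edges minus $d_{xy}$.
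\item At least one of $e_{i+1}$ and $e_j$ is missing from $G_\sigma$.
\end{enumerate}
If $j$ is the largest index with $e_j\notin G_0$, then the layer $\Row(x)$ of step $0$ shows that $(0,j,0)$ is a position. Choose a position $(i,j,\sigma)$ with $\sigma$ maximal. By the first condition, $e^*$ is among $e_{i+1},\dots,e_j$.

Suppose that $e_{i+1}$ is missing from $G_\sigma$, and let $\sigma'>\sigma$ be the step that inserts it. That step appends $\Row(v_i)$, and arcs of weight $0$ extend our path to the copy of $(v_i,v_j)$ in this layer. Assume that $\sigma'<\tau$, and let $j'\le j$ be the largest index with $e_{j'}\notin G_{\sigma'}$. Since $e^*\notin G_{\sigma'}$, this index exists and exceeds $i$. Following the arcs for $e_j,\dots,e_{j'+1}$ shows that $(i,j',\sigma')$ is a position, contrary to the choice of $\sigma$. So $\sigma'=\tau$. The arcs for $e_j,\dots,e_{i+1}$ are then all present, and they lead to the probe $(v_i,v_i)$ with total weight $\wSP_\tau(x,y)-d_{xy}\le0$.

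If instead $e_j$ is missing from $G_\sigma$, its insertion appends $\Col(v_j)$. The same argument, advancing $i$ in place of decreasing $j$, leads to the probe $(v_j,v_j)$.
\qed
\end{proof}

A shortest path computation from all sources at once, extended to two new layers per step, thus finds the first triple to meet the path condition. To continue we must remove the source responsible, since it may hide others. That source may be the nearest one for most of the watch graph, and the same may be true of its successor. The next subsection deals with this difficulty.

\subsection{Nearest sources under removals}

Consider any directed graph made of a fixed set of sources and a growing sequence of layers of nodes, with the following properties.
\begin{itemize}
\item A source has no incoming arc and at most one outgoing arc. Every other arc stays inside a layer or goes to a later layer.
\item Each layer comes with a potential $\pi$ that is valid for the arcs inside it.
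\item Each node $z$ comes with an integer $\sz(z)\ge1$ bounding the number of arcs that will ever be incident with it.
\item A known number $S\ge2$ bounds both the total size and the number of sources.
\end{itemize}
The operation \textsc{Append} adds a layer with all arcs entering its nodes. A source is \emph{active} until it is permanently \emph{retired}, which the user can request with the operation \textsc{Retire}. The \emph{label} of a node is the least weight of a path to it from an active source, or $+\infty$ if there is none. An active source attaining a finite label is an \emph{owner} of the node.

We allow the data structure to retire further sources of its own choice, and call this \emph{eviction}. Giving special treatment to sites that serve too many points is an idea found in the compact routing schemes of Thorup and Zwick~\cite{TZ} and in Chan's dynamic nearest neighbour structure~\cite{Chan}. Our rule is to evict a source, with probability slightly below $1/2$, each time the region it owns doubles. The probability is large enough that any fixed source is expected to own little, and small enough that the repairs caused by evictions die out.

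Let $I=\lceil\log_2S\rceil$, and let $L$ be the least power of two greater than $I$.

\begin{lemma}\label{lem:evict}
For every integer $\lambda\ge1$ there is a randomized data structure of size $\cO(S)$ that, after each operation, holds the label of every node and an owner of every node with finite label. Suppose that every source passed to \textsc{Retire} lies in a set $F$ that does not depend on the random choices. The operations may otherwise depend on earlier answers. Then
\begin{enumerate}
\item the expected total time is $\cO(SL^2+\lambda|F|L^3)$, and
\item the expected number of evictions is at most $SL/\lambda+3|F|L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each node is \emph{settled} or \emph{unsettled}. The invariant is that a settled node stores its correct label and an owner. An active source counts as settled, with label $0$ and itself as owner. Each source $o$ keeps a list of the layer nodes that store it as owner, and $\ld(o)$ is their total size. A heap contains all arcs $(a,z,w)$ with $a$ settled and $z$ unsettled, ordered lexicographically by
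\[
\bigl(\text{index of the layer of }z,\ \ \lb(a)+w-\pi(z)\bigr).
\]
Settling or unsettling $z$ takes $\cO(\sz(z)L)$ time, including the heap updates.

Appended nodes start unsettled. Retiring a source, for either reason, unsettles the nodes in its list. This preserves the invariant, because all other settled nodes keep their owners and no label can decrease. After each operation we repeat the following until the heap is empty.
\begin{quote}
Let $(a,z,w)$ be the least arc, and $o$ the stored owner of $a$. For each \emph{checkpoint} $2^i\lambda$, $i\ge0$, with $\ld(o)<2^i\lambda\le\ld(o)+\sz(z)$, in increasing order, toss a coin that shows heads with probability $\theta=\frac12(1-1/L)$. At the first heads, stop tossing and evict $o$. If there is no heads, settle $z$ with label $\lb(a)+w$ and owner $o$.
\end{quote}

\emph{Correctness.} Each round settles a node or retires a source, and only retirements unsettle nodes, so the loop ends. When $z$ is about to be settled, let $Q$ be a lightest path to $z$ from an active source, and let $(a',z',w')$ be its first arc with an unsettled head. This arc is in the heap. The layer of $z'$ is not later than that of $z$, so by the choice of $(a,z,w)$ the two layers are equal. The part of $Q$ from $z'$ to $z$ stays in this layer and has weight at least $\pi(z)-\pi(z')$. Hence $Q$ has weight at least
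\[
\lb(a')+w'-\pi(z')+\pi(z)\ge\lb(a)+w ,
\]
and $z$ gets its correct label and an owner. When the heap is empty, no unsettled node is reachable from an active source.

\emph{Cost.} Define the \emph{final load} $\Lambda(o)$ as follows. If $o$ is evicted, it is the checkpoint at which heads appeared. If the user retires $o$, it is the load just before that. Otherwise it is the load at the end. Always $\Lambda(o)\le S$, so $U=\sum_o\Lambda(o)$ is at most $S^2$. The load of an active source never decreases. So the total size settled, counted with repetition, is at most $U$, and there are at most $U/\lambda$ evictions. The total time is $\cO((S+U)L)$. It remains to bound $\Ex[U]$.

Imagine that a coin $(o,i)$ is drawn in advance for every source $o$ and every $0\le i\le I$, and is revealed only if it is tossed. We bound three contributions to $U$.

The sources active at the end have disjoint lists, so they contribute at most $S$.

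For the evicted sources, let $T_{o,i}$ indicate that the coin $(o,i)$ is tossed. The run before a toss does not depend on its outcome, so $T_{o,i}$ is independent of that coin. The checkpoints tossed for $o$ are distinct and at most $\Lambda(o)$, so they sum to at most $2\Lambda(o)$. The expected contribution of the evicted sources is therefore
\[
\theta\cdot\Ex\Bigl[\sum_{o,i}2^i\lambda\,T_{o,i}\Bigr]\le2\theta\,\Ex[U]=(1-1/L)\,\Ex[U].
\]

All remaining sources lie in $F$. Fix $o\in F$, and let $J$ be the least $i<I$ such that the coin $(o,i)$ shows heads, or $J=I$ if there is none. Whatever operations are performed, $\Lambda(o)\le2^J\lambda$. Hence
\[
\Ex[\Lambda(o)]\le\sum_{i=0}^{I}2^i\lambda(1-\theta)^i=\lambda\sum_{i=0}^{I}(1+1/L)^i\le3\lambda L .
\]

Since $F$ is fixed, adding the three bounds gives
\[
\Ex[U]\le S+(1-1/L)\,\Ex[U]+3\lambda L|F| .
\]
Thus $\Ex[U]\le SL+3\lambda L^2|F|$, and both claims follow.
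\qed
\end{proof}

\subsection{The algorithm}

Put $h=\lceil\sqrt{np}\,\rceil$. A phase ends after $N$ steps, or earlier after the first step by which it has reported at least $h$ triples for the path condition.

The watch graph of a phase has the form required by Lemma~\ref{lem:evict}. If $\pi$ is valid for the current constraint graph, then $(s,t)\mapsto\pi(s)$ is valid for $\Col(t)$, and $(s,t)\mapsto-\pi(t)$ is valid for $\Row(s)$. These values are stored with the layer. Apart from the arcs inside its layer, a node has at most one incoming and one outgoing arc, so we take its size to be its degree within the layer plus $2$. A phase has at most $3N$ layers, each with $N$ nodes and at most $|E(G_0)|+N$ internal arcs. We may therefore use
\[
S=6N\bigl(|E(G_0)|+2N\bigr)=\cO(nm),\qquad\lambda=\Bigl\lceil\frac{S}{hL}\Bigr\rceil ,
\]
and then $L=\cO(\log m)$.

Initially we sort the triples of each pair $(x,y)$ by decreasing threshold and start the first phase. To start a phase we discard the previous watch graph, create an active source for each pair whose list is nonempty, and append the layers of step $0$. An $N\times N$ table points to the latest copy of every pair. Algorithm~\ref{alg:watch} processes one addition. The probes watch the pairs whose sources are active, and the other pairs are tested directly.

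\begin{algorithm2e}[htb]
\caption{\textsc{Watch}: adding a constraint $c$}\label{alg:watch}
add $c$ and update $\pi$ and $\rho$ by Theorem~\ref{thm:scst}\;
\If{the new system is unsatisfiable}{\Return{UNSAT}\;}
report the triples that now meet the bound condition (Lemma~\ref{lem:bounds})\;
\ForEach{edge $(u,v,w)\in E(c)$, as one step}{
  insert the edge and compute all distances to $u$ and from $v$\;
  \textsc{Append} $\Row(u)$ and then $\Col(v)$\;
  \While{a probe of this step has label at most $0$}{
    \textsc{Retire} its owner\;
  }
  \ForEach{source $o_{xy}$ retired or evicted in this phase}{
    report and delete the triples $(x,y,d)$ with $d\ge D(x,y)$\;
  }
  \If{this phase has had $N$ steps or deleted at least $h$ triples}{
    start a new phase\;
  }
}
\end{algorithm2e}

\begin{theorem}\label{thm:main}
For $m\ge n\ge2$ and $p\ge1$, Algorithm~\ref{alg:watch} solves the incremental problem and is always correct. It uses $\cO(nm+p)$ space, and its expected total time, including initialization, is
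\[
\cO\Bigl(m\bigl(m+\sqrt{np}\bigr)\log^2m+p\log^3m+p\log(2p)\log(nW)\Bigr).
\]
\end{theorem}

\begin{proof}
Satisfiability and the bound condition are covered by Theorem~\ref{thm:scst} and Lemma~\ref{lem:bounds}. Steps are performed only when the new system is satisfiable, and the updated $\pi$ is valid in each step of the addition. By Theorem~\ref{thm:char}(b), it remains to show that each triple is deleted in exactly the step in which its path condition becomes true.

No triple is deleted too early, because $D(x,y)\ge\wSP(x,y)$. Suppose that the condition for $(x,y,d)$ becomes true in step $\tau$ of some phase. The triple is pending in that phase, so $\wSP_\tau(x,y)\le d\le d_{xy}$. Let $\tau'\le\tau$ be the first step with $\wSP_{\tau'}(x,y)\le d_{xy}$. When the while loop of step $\tau'$ ends, both probes have positive labels. By Lemma~\ref{lem:watch}(b), $o_{xy}$ is then no longer active. So the pair $(x,y)$ is tested in step $\tau$. Its distance decreased in that step, hence $D(x,y)=\wSP_\tau(x,y)\le d$ and the triple is reported and deleted.

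It follows that the deletions in each step, and therefore the phase boundaries, do not depend on the coins. There are at most $2m$ steps and at most $1+m/n+p/h$ phases.

\emph{Maintaining the labels.} Consider a phase that deletes $r$ triples, and let $F$ be the set of sources of their pairs. This set does not depend on the coins, and $|F|\le r$. By Lemma~\ref{lem:watch}(a), it contains every source passed to \textsc{Retire}. By Lemma~\ref{lem:evict} and $\lambda\le S/(hL)+1$, the expected time for building and maintaining the watch graph in this phase is
\[
\cO(SL^2+\lambda rL^3)=\cO\bigl(SL^2(1+r/h)+rL^3\bigr).
\]
The values $r$ sum to at most $p$. Since $np/h\le\sqrt{np}$, the total over all phases is
\[
\cO\Bigl(nm\Bigl(\frac mn+\frac ph\Bigr)\log^2m+p\log^3m\Bigr)
=\cO\bigl(m(m+\sqrt{np})\log^2m+p\log^3m\bigr).
\]

\emph{Direct tests.} By~\eqref{eq:via} and the order of the lists, testing a pair takes constant time plus constant time per deleted triple. The first tests of all sources in a phase cost $\cO(N^2)=\cO(S)$, which the previous bound absorbs. Every other test in a step $\tau$ concerns a source that was already inactive after step $\tau-1$. At that point the phase had deleted fewer than $h$ triples. Apply Lemma~\ref{lem:evict} to the operations of steps $0,\dots,\tau-1$, taking for $F$ the sources of those triples. The expected number of inactive sources is at most
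\[
h+SL/\lambda+3hL^2=\cO(hL^2).
\]
Over all steps, these tests take expected time $\cO(mh\log^2m+p)$.

\emph{Remaining work.} Theorem~\ref{thm:scst} and the distance computations take $\cO(m(m+n\log n))$ time in total, the initial sorting takes $\cO(n^2+p\log(2p))$, and Lemma~\ref{lem:bounds} contributes the last term of the bound. Only the current watch graph is stored, so the space is $\cO(nm+p)$.
\qed
\end{proof}

The algorithm does not need to know $m$. If each answer is sorted before it is output, the answers reveal nothing about the coins. The time bound then also holds when each new constraint is chosen after seeing the earlier answers.

\section{A Reduction from Negative Cliques}\label{sec:clique}

In \emph{Negative $k$-Clique} we are given a complete $k$-partite graph with parts of size $q$ and integer edge weights of absolute value $q^{\cO(1)}$. We must decide whether some $k$-clique has negative weight. For fixed $k$, exhaustive search takes $\cO(q^k)$ time. The following reduction combines the encoding of cliques by overlapping tuples, as in Lincoln et al.~\cite{LVW}, with rounds of decreasing weights, as in Saha et al.~\cite{SVXY}.

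\begin{proposition}\label{prop:clique}
Fix integers $a\ge1$ and $s\ge0$, and let $k=3a+2s+1$. Negative $k$-Clique reduces in $\cO(q^{k-1})$ time to one instance of the incremental problem with
\[
n=\Theta(q^{a+s}),\qquad m=\Theta(q^{a+s+1}),\qquad p=q^{3a+s},\qquad W=q^{\cO(1)} .
\]
For these parameters, $m^2+m\sqrt{np}+p=\Theta(m\sqrt{np})=\Theta(q^k)$.
\end{proposition}

\begin{proof}
Write a choice of one vertex from each part as $(\alpha,\beta,\gamma,z,u)$, where $\alpha,\beta,\gamma$ are $a$-tuples, $z=(z_1,\dots,z_s)$ and $u=(u_1,\dots,u_{s+1})$. We build an acyclic graph with levels $X_0,\dots,X_s,M,M',Y_0,\dots,Y_s$. Their vertices are all tuples of the following forms:
\begin{align*}
X_i&:\ (\alpha,u_1,\dots,u_i,z_{i+1},\dots,z_s),\\
M,\ M'&:\ (u_1,\dots,u_{s+1}),\\
Y_i&:\ (\beta,z_1,\dots,z_i,u_{i+2},\dots,u_{s+1}).
\end{align*}
Except between $M$ and $M'$, join two tuples in consecutive levels if they agree on their common coordinates. The edges carry the following parts of the weight of a clique.
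\begin{itemize}
\item An edge into $X_i$, $i\ge1$, carries the weights between $z_i$ and $u_1,\dots,u_i$.
\item An edge into $M$ carries the weights within $u$ and between $\alpha$ and $u$.
\item An edge into $Y_0$ carries the weights between $\beta$ and $u$.
\item An edge into $Y_i$, $i\ge1$, carries the weights between $z_i$ and $u_{i+1},\dots,u_{s+1}$.
\end{itemize}
These edges are inserted first. Let $K=2B+1$, where the integer $B=q^{\cO(1)}$ bounds the absolute value of any sum of at most $\binom k2$ input weights. Number the tuples $\gamma$ as $\gamma_1,\dots,\gamma_{q^a}$. In round $r$, for every $u$, insert an edge from $u\in M$ to $u\in M'$ that carries the weights between $\gamma_r$ and $u$, minus $rK$.

For all $\alpha,\beta,z,r$, the set $P$ contains a triple from $(\alpha,z)\in X_0$ to $(\beta,z)\in Y_s$. Its threshold is $-1-rK$ minus the total weight within $(\alpha,\beta,\gamma_r,z)$. Edges and triples $(x,y,d)$ are presented as constraints $y-x\le d$, with one variable per vertex. The graph is acyclic, so the system stays satisfiable. All values of $\rho$ are infinite, so only the path condition matters.

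A path from $(\alpha,z)$ to $(\beta,z)$ is determined by $u$ and the round of its middle edge. Consider the end of round $r$ and a triple with index $r$. A path through a middle edge of an earlier round has weight at least $-B-(r-1)K>B-rK$, which exceeds the threshold. A path through a middle edge of round $r$ meets the threshold iff the clique $(\alpha,\beta,\gamma_r,z,u)$ has weight at most $-1$. So a negative clique exists iff, for some $r$, a triple with index $r$ is reported by the end of round $r$. The stated sizes follow by counting tuples.
\qed
\end{proof}

On these instances Algorithm~\ref{alg:watch} matches exhaustive search up to logarithmic factors, and any polynomially faster algorithm would beat it. This is not a lower bound. The recent algebraic algorithm of Alman and Vassilevska Williams~\cite{AV} does give a polynomial saving for weighted cliques, although we know of no combinatorial algorithm that does so.

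\section{Conclusion}

For additions of UTVPI constraints with $P$ fixed in advance and $p\le nm^2$, the term $p$ in the time per addition can be replaced by $\sqrt{np}$, in the amortized expected sense and up to logarithmic factors. For polynomially bounded constants, $(p+1)m^{o(1)}$ amortized operations also suffice.

Neither algorithm gives a polynomial gain when $p=m^{1\pm o(1)}$. We also do not know whether the bound of Theorem~\ref{thm:main} can be reached deterministically, in linear space, or in the presence of backtracking. The algorithms have not been implemented.

\end{document}
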